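# Minimizing the Probability of Lifetime Drawdown under Age-Dependent Mortality

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual consumes at a constant rate and trades in a Black-Scholes market. She minimizes the probability that, before she dies, her wealth falls to a fixed proportion of its running maximum. We allow any lifetime distribution independent of the market, and we take maximum wealth to be below the safe level. We show that an optimal strategy exists, in the weak sense, and has feedback form. A lifetime that is shorter in the likelihood ratio order leads to no more risky investment in any state, and for continuous positive densities this order is also necessary. For log-concave lifetimes, which include the Gompertz law and a fixed deadline, every high-water mark has a *critical age*, possibly infinite. Before that age, every optimal strategy lets wealth pass the mark upon reaching it. From that age on, it is optimal never to exceed the mark.

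**Journal of Economic Literature Classification:** G11 (primary); C61, D14 (secondary).

## 1. Introduction

A retiree who fears losing a given fraction of her peak wealth has mixed feelings about a new peak. It helps to pay for her consumption, but it also raises the level above which she must stay for the rest of her life. Angoshtari et al. (2016a) study this conflict for an individual with constant consumption and an exponential lifetime. Under an assumption on the integral curves of an auxiliary differential equation, they find a critical high-water mark $m^*$. The individual caps her wealth if its maximum is at most $m^*$, and otherwise she lets the maximum grow. Age plays no part in this rule, because an exponential lifetime has no memory.

We determine the structure of the optimal strategy for an individual who ages. For maximum wealth below the safe level, we prove the following.

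- For every lifetime distribution, an optimal strategy exists in the weak sense, and all optimal strategies obey the same feedback rule while drawdown remains a risk (Theorem 3.5).
- Shortening the lifetime in the likelihood ratio order never increases the optimal risky investment (Theorem 4.5). For continuous positive densities, the converse holds (Theorem 4.6). For such densities, therefore, investment is non-increasing in age in every state if and only if the density is log-concave.
- For log-concave lifetimes, each high-water mark $m$ has a critical age $t^*(m)$. It is optimal to let maximum wealth $M_s$ grow until the first age $s\ge t^*(M_s)$, and then to cap it for life (Theorem 5.2).

Under the Gompertz law, $t^*(m)$ is finite for every $m$. With a fixed deadline and a given time remaining, all sufficiently small high-water marks should be allowed to grow. This is the opposite of what Angoshtari et al. (2016a) find for an exponential lifetime.

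The earlier work on minimizing drawdown that we know of is time-homogeneous. Chen et al. (2015) treat proportional consumption with an exponential lifetime, and Angoshtari et al. (2016b) treat general consumption with an infinite one. Angoshtari et al. (2015) and Sekine and Wunsch (2026) minimize the time spent in drawdown. For a fixed ruin level, Milevsky et al. (2006) and Moore and Young (2006) allow the hazard rate to depend on age.

The closest precedent for our comparison is Xia (2011), who shows that a more risk-averse maximizer of utility of terminal wealth invests less in every state; see also Borell (2007). We borrow that point of view and regard the lifetime distribution function as a utility function of the *time* of drawdown. The new difficulty lies on the boundary where wealth equals its maximum. The boundary condition there depends on the decision to cap, and it involves the value at higher maxima.

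The paper proceeds as follows. Section 2 states the problem, and Section 3 establishes existence and regularity. Section 4 proves the comparison theorem. Section 5 obtains the critical age and bounds it. Section 6 summarizes.

## 2. Financial market and probability of lifetime drawdown

In this section, we describe the model and the order that we use to compare lifetimes. The riskless rate is $r>0$. The risky asset has drift $\mu>r$ and volatility $\sigma>0$. Set $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$.

Time is the individual's age, which we let range over $\mathbf R$. She consumes at rate $c>0$ and holds the amount $\pi_s$ in the risky asset. Starting from age $t$, her wealth and maximum wealth are
$$
dW_s=\big(rW_s+(\mu-r)\pi_s-c\big)ds+\sigma\pi_s\,dB_s,\quad W_t=w,\qquad M_s=m\vee\sup_{t\le s'\le s}W_{s'}.
$$
An admissible $\pi$ is progressively measurable and almost surely locally square-integrable. We use the weak formulation, in which the filtered probability space and the Brownian motion $B$ are part of the strategy. Fix $\alpha\in(0,1)$, and let $\tau_\alpha=\inf\{s\ge t:W_s\le\alpha M_s\}$.

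The age at death $\tau_d$ is finite and independent of the filtration. Let $F$ be its distribution function, with $F(\infty)=1$, and let $T=\sup\{t:F(t)<1\}$. For $t<T$, the minimum probability of lifetime drawdown is
$$
\phi(t,w,m)=\inf_\pi\mathbf P(\tau_\alpha<\tau_d\mid\tau_d>t)=\inf_\pi\frac{1-\mathbf E\,F(\tau_\alpha)}{1-F(t)}. \tag{2.1}
$$
A strategy is *capped* if $M_s=m$ for all $s\ge t$, almost surely. Let $\Phi$ denote the infimum in (2.1) over capped strategies.

If $m$ is at least the safe level $c/r$, the problem is one of ruin at the fixed level $\alpha m$. We therefore assume $0<m<c/r$ throughout. Define
$$
\mathbf D=\Big\{(t,w,m):\ \alpha m<w\le m<\frac cr,\quad t+\frac1r\ln\frac{c-r\alpha m}{c-rw}<T\Big\}.
$$
When the last inequality fails, riskless investment postpones drawdown until age $T$, and we call the state *safe*.

Write $F_2\le_{lr}F_1$ if the two laws have densities, with respect to some common measure, that satisfy $f_1(s)f_2(t)\le f_1(t)f_2(s)$ for all $s<t$. This is the *likelihood ratio order*.

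Call $F$ *log-concave* if it has a log-concave Lebesgue density or is a point mass. Examples are the exponential, Gompertz, and uniform laws, Weibull laws with increasing hazard rate, and a fixed deadline. If $F$ is log-concave, then $F(\cdot+h)\le_{lr}F$ for all $h>0$.

**Remark 2.1.** At ages $t\ge t_0$, the problem depends only on the law of $\tau_d$ given $\tau_d>t_0$. Thus, our hypotheses on lifetimes need only hold from the individual's current age onward. $\square$

## 3. Existence and form of the optimal strategy

In this section, $F$ is arbitrary.

### 3.1 A change of variables

Set $z=-\ln(1-rw/c)$ and $n=-\ln(1-rm/c)$, and let $Z$ and $N$ be the corresponding transforms of $W$ and $M$. With the control $u_s=\sigma\pi_s/(c/r-W_s)$, we have
$$
dZ_s=\big(\theta u_s+\tfrac12u_s^2-r\big)ds+u_s\,dB_s \tag{3.1}
$$
while $W<c/r$. These dynamics are invariant under shifts of time and space. The process $X_s=-e^{-Z_s-rs}$ satisfies
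$$
dX_s=|X_s|\,u_s\,(\theta\,ds+dB_s). \tag{3.2}
$$
On bounded time intervals, let $\mathbf Q$ be the equivalent measure under which $B_s+\theta s$ is a Brownian motion. Then $X$ is a $\mathbf Q$-local martingale.

Drawdown occurs when $Z$ reaches the floor $\ell(N)$, in which $\ell(n)=-\ln(1-\alpha+\alpha e^{-n})$. On $[0,\infty)$, the function $\ell$ is bounded and concave, with $\ell(0)=0$ and $0<\ell'\le\alpha$.

We also need step floors. Let $\ell_0=\ell$, and let $\ell_\varepsilon=\varepsilon\lceil\ell/\varepsilon\rceil$ for $\varepsilon>0$. We consider only $n>\varepsilon/(1-\alpha)$, so that $\ell_\varepsilon(n+)<n$. For $z\le n$, define
$$
V(t,z,n;\varepsilon)=\sup\mathbf E\,F(\tau),\qquad\tau=\inf\{s\ge t:Z_s<\ell_\varepsilon(N_s)\}, \tag{3.3}
$$
with $\tau=\infty$ if wealth reaches $c/r$ first. Let $\bar V$ be the supremum over capped strategies. We omit $\varepsilon$ when it is fixed.

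If $Z_t=a=\ell_\varepsilon(N_t)$, then for $s>t$ we have $X_{s\wedge\tau}\ge-e^{-a-r(s\wedge\tau)}\ge X_t$, strictly on $\{\tau>t\}$. Because $X$ is a $\mathbf Q$-local martingale, $\tau=t$ almost surely. Thus, $V=F(t)$ on the floor. For $\varepsilon=0$, it follows that $1-V=(1-F(t))\phi$ and $1-\bar V=(1-F(t))\Phi$.

The next lemma is in the spirit of the comparisons in Pestien and Sudderth (1985) and Bäuerle and Bayraktar (2014).

**Lemma 3.1.** *Suppose $dZ_s=(\theta\xi_s+\frac12\nu_s^2-r)ds+dA_s$, in which $A$ is a continuous local martingale, $d\langle A\rangle_s=\nu_s^2\,ds$, and $|\xi|\le\nu$. Then a time change that slows $Z$ down turns it into a solution of (3.1) with $0\le u\le\bar u:=2r/\theta$.*

*Proof.* Let $k$ be the larger root of $rk^2-\theta\nu k+\theta\xi-r=0$. The left side is non-positive at $1$, so $k\ge1$. Also, $k\ge\theta\nu/(2r)$, and $k^2\le C(1+\nu^2)$ for a constant $C$.

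Use the clock $ds'=k^2ds$, and put $u=\nu/k\le\bar u$. On this clock, $Z$ has variance rate $u^2$ and drift
$$
(\theta\xi-r)/k^2+\tfrac12u^2=\theta u-r+\tfrac12u^2.
$$
A driving Brownian motion exists on an extension of the probability space. If $Z$ explodes in finite time, then $\int\nu^2ds=\infty$, and the new clock sends the explosion to infinity. $\square$

**Proposition 3.2.** *$V$ and $\bar V$ are upper semicontinuous in $(t,z,n)$. Both suprema are attained by controls with values in $[0,\bar u]$.*

*Proof.* Slowing a path down does not decrease $\tau$, and it preserves a cap. By Lemma 3.1, we may restrict $u$ to $[0,\bar u]$. By the same lemma, we gain nothing by allowing relaxed, that is, measure-valued, controls on $[0,\bar u]$. For these, $\xi$ and $\nu^2$ are the first two moments of the measure.

The laws of $Z_{t+\cdot}-z$ under relaxed controls form a fixed weakly compact set (El Karoui et al., 1987), and the cap is a closed constraint. Because $\ell_\varepsilon$ is lower semicontinuous, $\tau$ is upper semicontinuous jointly in the path and in $(t,z,n)$. The same is true of $F(\tau)$, since $F$ is non-decreasing and right-continuous. Both claims follow. $\square$

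We use the dynamic programming principle for bounded measurable rewards (El Karoui and Tan, 2013). For every strategy and every finite stopping time $\rho$,
$$
V(t,z,n)\ge\mathbf E\,V(\rho\wedge\tau,Z_{\rho\wedge\tau},N_{\rho\wedge\tau}). \tag{3.4}
$$
For an optimal strategy, equality holds, and the continuation after $\rho\wedge\tau$ is almost surely optimal.

### 3.2 Regularity and the feedback rule

**Lemma 3.3.** *Fix $\varepsilon\ge0$ and $n$, and let $a=\ell_\varepsilon(n)$. The following hold for $z\in[a,n]$.*

*(i) $V$ is non-decreasing in $t$ and $z$, and $V(t+h,z-rh,n)\le V(t,z,n)$ for $0\le h\le(z-a)/r$.*

*(ii) $V(t,\cdot,n)$ is a concave function of $-e^{-(1+\delta/r)z}$. For $z>a$, $V$ is locally Lipschitz in $(t,z)$. It is continuous up to $z=a$ if $F$ is continuous.*

*(iii) $V(t,\cdot,n)$ is strictly increasing where $z-a<r(T-t)$, and equals $1$ elsewhere.*

*(iv) For $h=\varepsilon$, and for every $h>0$ when $\varepsilon=0$,*
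$$
V(t,z,n+h)\le V(t,z,n)\le V(t,z+h,n+h). \tag{3.5}
$$
*Moreover,*
$$
V\big(t,z-\tfrac{\varepsilon}{1-\alpha},n;0\big)\le V(t,z,n;\varepsilon)\le V(t,z,n;0). \tag{3.6}
$$

*Proof.* (i) Starting a strategy later increases $\tau$. Using $u=0$ for a time $h$ gives the stated inequality. These two facts imply monotonicity in $z$.

(ii) Under $u\equiv\bar u$, the process $e^{-(1+\delta/r)Z}$ is a martingale. Apply (3.4) at its exit from a subinterval of $[a,n]$, and use monotonicity in $t$, to obtain concavity. A bounded, non-decreasing, concave function is Lipschitz away from its left endpoint, and (i) transfers this bound to $t$. Continuity at $z=a$ follows from upper semicontinuity and $V\ge F$.

(iii) If $z-a\ge r(T-t)$, use $u=0$. Otherwise, choose $T'<T$ with $z-a<r(T'-t)$, and let $0<h<n-z$. Let $Z$ be optimal from $z$, and let $\rho$ be the earlier of $T'$ and its exit time from $(a,n-h)$.

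On $\{Z_\rho>a\}$ we have $X_\rho>X_t$, so the $\mathbf Q$-martingale property forces $\mathbf P(Z_\rho=a)>0$. Following $Z+h$ until $\rho$ gives
$$
V(t,z+h,n)-V(t,z,n)\ge\mathbf E\big[V(\rho,a+h,n)-F(\rho);\ Z_\rho=a\big].
$$
The right side is positive. Indeed, $F(\rho)<1$, and under $u\equiv\bar u$ the process stays in $(a,n)$ for any given time with positive probability.

(iv) Raising the floor lowers the value. The other inequalities follow by translating paths. For (3.5), use $\ell_\varepsilon(y+h)\le\ell_\varepsilon(y)+h$. For (3.6), use $\ell_\varepsilon(y+h)\le\ell(y)+h$ with $h=\varepsilon/(1-\alpha)$. $\square$

For $\varepsilon=0$, parts (ii) and (iv) show that $V$ is jointly continuous on $\{\ell(n)<z\le n\}$.

For fixed $n$, write $v(t,x)=V(t,z,n)$, in which $x=-e^{-z-rt}$. By part (i), $v$ is non-increasing in $t$. As in Bayraktar and Young (2011), we obtain smoothness through the Legendre transform.

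**Proposition 3.4.** *On the region where $a<z<n$ and $z-a<r(T-t)$, the function $v$ is $C^\infty$ and satisfies*
$$
v_t=\delta\,\frac{v_x^2}{v_{xx}},\qquad v_x>0>v_{xx}. \tag{3.7}
$$
*When $\varepsilon=0$, its derivatives are jointly continuous in $(t,x,n)$.*

*Proof.* By Lemma 3.3, $v$ is continuous, strictly increasing, and strictly concave in $x$ on this region. By (3.4) and Proposition 3.2, for every $K\ge\bar u$ it is a viscosity solution of
$$
v_t+\max_{0\le u\le K}\big[\theta u|x|v_x+\tfrac12u^2x^2v_{xx}\big]=0.
$$
Thus, the equation in (3.7) holds in the viscosity sense for test functions with $\varphi_x>0>\varphi_{xx}$.

Take a rectangle $(t_1,t_2)\times[x_1,x_2]$ in the region, and set $\tilde v(t,y)=\max_{x_1\le x\le x_2}(v(t,x)-xy)$. The maximizer $I=-\tilde v_y$ is unique and continuous. We claim that $\tilde v$ is a viscosity solution of
$$
\tilde v_t+\delta y^2\tilde v_{yy}=0
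$$
on the open set $O=\{x_1<I<x_2\}$, on which $y>0$.

Let $\psi$ touch $\tilde v$ at $(t_0,y_0)\in O$, and first suppose that $\psi_{yy}>0$ there. For a small interval $Y$ around $y_0$, the function $\varphi(t,x)=\min_{y\in Y}(\psi(t,y)+xy)$ is smooth near $(t_0,I(t_0,y_0))$. At that point, $\varphi_t=\psi_t$, $\varphi_x=y_0$, and $\varphi_{xx}=-1/\psi_{yy}$. Because $v=\min_y(\tilde v+xy)$, the function $\varphi$ touches $v$ from the same side. (If $\psi$ touches from below, the convex function $\tilde v+xy$ is larger at the ends of $Y$ than at $y_0$, so its minimum lies in $Y$.) This gives the required inequality.

Now suppose that $\psi_{yy}\le0$. If $\psi$ touches from above, then $\psi_{yy}=0$; add $\eta(y-y_0)^2$ and let $\eta\downarrow0$. If it touches from below, then $\psi_t\le0$, because $\tilde v$ is non-increasing in $t$. Hence $\psi_t+\delta y^2\psi_{yy}\le0$, as required.

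The equation for $\tilde v$ is linear and locally uniformly parabolic, so $\tilde v$ is smooth on $O$. The non-negative function $\tilde v_{yy}$ also solves a linear parabolic equation. If it vanished at $(t_0,y_0)$, then by the strong maximum principle it would vanish on the whole $t_0$-section of $O$, which is an interval. That is impossible, because $I(t_0,\cdot)$ maps this section onto $(x_1,x_2)$.

Thus, $\tilde v_{yy}>0$, and inverting the transform proves (3.7). Continuity in $n$ follows from the continuity of $V$ and interior estimates for the linear equation. $\square$

On the region in Proposition 3.4, define
$$
u^*=-\frac{\theta V_z}{V_{zz}+V_z}>0,\qquad L=-v_t=rV_z-V_t=\frac\theta2\,u^*V_z. \tag{3.8}
$$
We call $L$ the *cost of waiting*, because it is the rate at which value is lost by holding only the riskless asset. Since $V_t\ge0$, we have $u^*\le\bar u$. Also,
$$
\partial_z\ln V_z=-1-\theta/u^*. \tag{3.9}
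$$
By Itô's formula, the drift of $V(s,Z_s,n)$ under any control is
$$
-L\,(1-u_s/u^*)^2. \tag{3.10}
$$

In the original variables, with $\varepsilon=0$, the control $u^*$ corresponds to
$$
\pi^*(t,w,m)=-\frac{\mu-r}{\sigma^2}\,\frac{\phi_w(t,w,m)}{\phi_{ww}(t,w,m)}.
$$
For $(t,m,m)\in\mathbf D$, set $\pi^*(t,m,m)=\liminf_{w\uparrow m}\pi^*(t,w,m)$. At safe states, set $\pi^*=0$. Extend $u^*$ in the same way.

**Theorem 3.5.** *For every $F$, an optimal strategy exists. On $\mathbf D\cap\{w<m\}$, the function $(1-F(t))\phi$ is $C^\infty$ in $(t,w)$, and*
$$
0<\pi^*\le\frac{2(c-rw)}{\mu-r}.
$$
*Almost surely, every optimal strategy satisfies $\pi_s=\pi^*(s,W_s,M_s)$ for almost every $s$ before the state leaves $\mathbf D$.*

*Proof.* Only the last claim remains. Let $\rho$ be the exit time from a compact subset of $\mathbf D$, and let $N^k=2^{-k}(\lfloor2^kN\rfloor+1)$. For small $h>0$ and large $k$, apply Itô's formula to $V(s,Z_s-h,N^k_s)$ between the jumps of $N^k$. By (3.5), these jumps do not increase $V$, so
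$$
\mathbf E\int_t^\rho\Big[L\Big(1-\frac{u_s}{u^*}\Big)^2\Big](s,Z_s-h,N_s^k)\,ds\le V(t,z-h,N^k_t)-\mathbf E\,V(\rho,Z_\rho-h,N^k_\rho).
$$
Let $k\to\infty$ and then $h\downarrow0$. By optimality, the right side tends to $0$. Fatou's lemma gives $u_s=u^*$ almost everywhere on $\{Z_s<N_s\}$.

On $\{Z_s=N_s\}$, the occupation-time formula for $N-Z$ gives $u_s=0$ almost everywhere. There, Fatou's lemma gives $\liminf_{h\downarrow0}L(s,N_s-h,N_s)=0$. If $u^*(s,N_s,N_s)$ were positive, (3.9) would keep $V_z$, and hence $L$, away from zero near $z=N_s$. Thus, $u^*(s,N_s,N_s)=0=u_s$. $\square$

## 4. Optimal investment when lifetimes are ordered

In this section, we compare two individuals. We first work with a step floor and argue by downward induction on its steps. In Sections 4.1 and 4.2, $\varepsilon>0$ is fixed, and all distribution functions are continuous and strictly increasing on $\mathbf R$.

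### 4.1 The cost of waiting increases with the high-water mark

The floor $\ell_\varepsilon$ takes finitely many values $a_j=j\varepsilon$, $j\le J$, on successive intervals with right endpoints $b_j$. Here, $b_J=\infty$ and $b_{j+1}-b_j\ge\varepsilon/\alpha>\varepsilon$. The value depends on $n$ only through $j$, so we write it as $V^j(t,z)$ for $a_j\le z\le b_j$, with $V^J(t,\infty)=1$.

The corresponding function $v^j$ is continuous on
$$
S_j=\{(t,x):-e^{-a_j-rt}\le x\le-e^{-b_j-rt}\}.
$$
Continuity of $v^J$ at $x=0$ follows from $V^J(t,z)\ge F(t+(z-a_J)/r)$. We call the two boundary curves of $S_j$ its *bottom* and its *top*. For $j<J$, (3.5) gives
$$
V^{j+1}(t,z)\le V^j(t,z)\le V^{j+1}(t,z+\varepsilon), \tag{4.1}
$$
with equality on the right at $z=a_j$.

On the top, either the next step of the floor costs nothing, or waiting costs nothing.

**Lemma 4.1.** *Let $j<J$, and let $(t,x)$ be on the top of $S_j$. Then either $v^j(t,x)=v^{j+1}(t,x)$, or $v^j(t+h,x)=v^j(t,x)+o(h)$ as $h\downarrow0$.*

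*Proof.* Write $b=b_j$, and suppose that $V^j(t,b)>V^{j+1}(t,b)$. For small $h$, this inequality persists on $[t,t+h]$. Take a bounded optimal control from $(t,b,b)$. Let $\rho=\tau\wedge(t+h)$ and $\rho'=\inf\{s\ge t:Z_s>b\}$. Use equality in (3.4) at $\rho'\wedge\rho$ and at $(\rho'+\eta)\wedge\rho$, and let $\eta\downarrow0$, to obtain
$$
\mathbf E\big[(V^j-V^{j+1})(\rho',b);\ \rho'<\rho\big]=0.
$$
Thus, $Z\le b$ until $\rho$, and $Y=e^{-Z_\rho}-e^{-b}$ lies in $[0,1]$.

Under $\mathbf Q$, the process $e^{-Z}$ has drift $re^{-Z}$, so
$$
re^{-b}h\,\mathbf Q(\tau>t+h)\le\mathbf E^{\mathbf Q}Y\le rh.
$$
By Markov's inequality, $\mathbf Q(\tau\le t+h)=O(h)$. By Hölder's inequality,
$$
|\mathbf EY-\mathbf E^{\mathbf Q}Y|\le\|Y\|_{L^{4/3}(\mathbf Q)}\,\Big\|\frac{d\mathbf P}{d\mathbf Q}-1\Big\|_{L^4(\mathbf Q)}=O(h^{3/4}h^{1/2}).
$$
Hence $\mathbf Ee^{-Z_\rho}\ge e^{-b+rh}-o(h)$. The value is non-decreasing in time, and is concave and decreasing in $e^{-z}$. Jensen's inequality and the Lipschitz bound give
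$$
V^j(t,b)=\mathbf EV^j(\rho,Z_\rho)\le\mathbf EV^j(t+h,Z_\rho)\le V^j(t+h,b-rh)+o(h).
$$
Lemma 3.3(i) supplies the reverse inequality. $\square$

The following two-point maximum principle needs no derivatives on the boundary. It is related to the concavity maximum principle of Korevaar (1983).

**Lemma 4.2.** *Let $S=\{(t,x):\beta_-(t)\le x\le\beta_+(t)\}$, in which $\beta_-<\beta_+$ are continuous and non-decreasing. Let $\psi$ be continuous on $S$ and smooth in its interior, with $\operatorname{sgn}\psi_t=-\operatorname{sgn}\psi_{xx}$ there. Assume the following.*

*(a) $\psi(s,x)\to\sup_S\psi<\infty$ as $s\to\infty$, uniformly in $x$.*

*(b) If $(s,x)$ is on the bottom, then $\psi(t,x)\le\psi(s,x)$ for all $(t,x)\in S$ with $t<s$.*

*(c) If $(t,x)$ is on the top, then either $\psi(t,x)\le\psi(s,x)$ for all $(s,x)\in S$ with $s>t$, or $\psi(t+h,x)\ge\psi(t,x)-o(h)$.*

*Then $\psi$ is non-decreasing in $t$ and, hence, concave in $x$.*

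*Proof.* Suppose not. By (a), for suitable $t_0$ and small $\eta>0$, the function
$$
\psi(t,x)-\psi(s,x)-\eta e^{-t},\qquad t_0\le t\le s,\quad(t,x),(s,x)\in S,
$$
attains a positive maximum. At the maximizer, $t<s$. By (b), $(s,x)$ is not on the bottom. By (c), $(t,x)$ is not on the top: the first alternative contradicts positivity, and the second contradicts maximality in $t$.

Because $\beta_\pm$ are non-decreasing, both points are interior. Maximality gives $\psi_t(t,x)<0$ and $\psi_t(s,x)=0$. Thus, $\psi_{xx}(t,x)>0=\psi_{xx}(s,x)$, which contradicts maximality in $x$. $\square$

Let $g_j(t)=V^j(t,b_j)$. By (4.1), $g_j<g_{j+1}$. For $F(t)<p<g_j(t)$, let $\Lambda^j(t,p)$ be the cost of waiting at the point where $V^j(t,\cdot)=p$.

**Proposition 4.3.** *For $j<J$ and $F(t)<p<g_j(t)$, we have $\Lambda^j(t,p)\le\Lambda^{j+1}(t,p)$.*

*Proof.* Define $\psi$ on $S_j$ by $v^{j+1}(t,\psi(t,x))=v^j(t,x)$. By (4.1), $x\le\psi\le e^{-\varepsilon}x$, and $\psi=e^{-\varepsilon}x$ on the bottom. This proves (a) and (b) of Lemma 4.2.

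Off the bottom, $(t,\psi)$ is interior to $S_{j+1}$. Differentiating in the interior of $S_j$ and using (3.7), we obtain
$$
v^{j+1}_x\,\psi_t=\Lambda^{j+1}-\Lambda^j,\qquad\frac{\delta}{\Lambda^j}-\frac{\delta}{\Lambda^{j+1}}=-\frac{\psi_{xx}}{\psi_x\,v^j_x}.
$$
Thus, $\operatorname{sgn}\psi_t=-\operatorname{sgn}\psi_{xx}$.

On the top, apply Lemma 4.1. In its first case, $\psi(t,x)=x\le\psi(s,x)$. In its second case,
$$
v^{j+1}(t+h,\psi(t+h,x))=v^{j+1}(t,\psi(t,x))+o(h).
$$
Since $v_t^{j+1}<0<v_x^{j+1}$, it follows that $\psi(t+h,x)\ge\psi(t,x)-o(h)$. So (c) holds, and Lemma 4.2 gives $\psi_t\ge0$. $\square$

### 4.2 Two individuals with a step floor

Suppose that $F_2=\chi\circ F_1$, with $\chi$ concave and $\chi(1)=1$. Subscripts $1$ and $2$ identify the individual, and $g_j$ and $\Lambda^j$ now refer to individual 1. Define $U^j$ on $\Gamma_j=\{(t,p):F_1(t)\le p\le g_j(t)\}$ by
$$
v_2^j(t,x)=U^j\big(t,v_1^j(t,x)\big).
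$$
The function $U^j$ is continuous, increasing in $p$, and smooth in the interior. Jensen's inequality in (3.3) gives
$$
F_2(t)\le U^j(t,p)\le\chi(p), \tag{4.2}
$$
with equality on the bottom.

Let $k^j=-U^j_{pp}/U^j_p$. By (3.7), the cost of waiting $L_2$ of individual 2 satisfies $\delta U^j_p/L_2=\delta/\Lambda^j+k^j$ and $L_2=U^j_p\Lambda^j-U^j_t$. Therefore, $\delta+k^j\Lambda^j>0$, and
$$
U^j_t=U^j_p\,G(k^j,\Lambda^j),\qquad G(k,\Lambda)=\frac{k\Lambda^2}{\delta+k\Lambda}. \tag{4.3}
$$
On $\{\delta+k\Lambda>0\}$, the function $G$ has the sign of $k$ and increases with $k$. For $k\ge0$, it is non-decreasing in $\Lambda$.

**Proposition 4.4.** *Each $U^j$ is non-decreasing in $t$ and concave in $p$.*

*Proof.* By (4.2) and (4.3), $U^j$ satisfies all the hypotheses of Lemma 4.2, except possibly (c). For $j=J$, (c) holds because $U^J(t,1)=1$. Let $j<J$, and assume the result for $j+1$.

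For $(t,p)$ on the top of $\Gamma_j$, let $(t,x)$ be the corresponding point on the top of $S_j$. Put $p_h=v_1^j(t+h,x)\le p$.

*Step 1: $U^{j+1}\le U^j$ on $\Gamma_j$.* Suppose not. By (4.2), for suitable $t_0$ and $\eta>0$, the function $U^{j+1}-U^j-\eta e^{-t}$ has a positive maximum over $\Gamma_j\cap\{t\ge t_0\}$. It is attained at a point $(t,p)$ off the bottom, which is interior to $\Gamma_{j+1}$.

If the point is interior to $\Gamma_j$, then $U_p^{j+1}=U_p^j$ and $k^{j+1}\ge k^j$. Also, $k^{j+1}\ge0$ by the induction hypothesis. Proposition 4.3 gives
$$
G(k^j,\Lambda^j)\le G(k^{j+1},\Lambda^j)\le G(k^{j+1},\Lambda^{j+1}).
$$
Hence $U^{j+1}_t\ge U^j_t$, which contradicts maximality in $t$.

If the point is on the top, apply Lemma 4.1 to individual 1. In the first case,
$$
U^j(t,p)=v_2^j(t,x)\ge v_2^{j+1}(t,x)=U^{j+1}(t,p),
$$
which contradicts positivity. In the second case, $p_h=p+o(h)$. Then
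$$
U^{j+1}(t+h,p_h)\ge U^{j+1}(t,p)-o(h),\qquad U^j(t+h,p_h)=v_2^j(t+h,x)\le U^j(t,p),
$$
which contradicts maximality.

*Step 2: $U^j$ satisfies (c).* Let $(t,p)$ be on the top, and apply Lemma 4.1 to individual 2. In the first case, for $(s,p)\in\Gamma_j$ with $s>t$,
$$
U^j(t,p)=U^{j+1}\big(t,v_1^{j+1}(t,x)\big)\le U^{j+1}(t,p)\le U^{j+1}(s,p)\le U^j(s,p).
$$
The inequalities follow from (4.1), the induction hypothesis, and Step 1, respectively. In the second case,
$$
U^j(t+h,p)\ge U^j(t+h,p_h)=v_2^j(t+h,x)=U^j(t,p)+o(h).
$$
Lemma 4.2 completes the induction. $\square$

### 4.3 The comparison theorem

From now on, $\varepsilon=0$ unless we say otherwise.

**Theorem 4.5.** *Let $F_1$ and $F_2$ be any lifetime distributions with $F_2\le_{lr}F_1$. Then*
$$
\pi_2^*(t,w,m)\le\pi_1^*(t,w,m)\qquad\text{for all }t\text{ and all }\alpha m<w\le m<c/r.
$$

*Proof.* Convolve both laws with the same centered normal law. The normal kernel is totally positive of order two, so the order is preserved, by the basic composition formula (Karlin, 1968). The smoothed laws have positive densities with non-increasing ratio $f_2/f_1$, so $\chi=F_2\circ F_1^{-1}$ is concave for them.

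Fix $t$, $n$, and $\ell(n)<z_1<z_2<z_3\le n$. For the smoothed laws and small $\varepsilon>0$, Proposition 4.4 gives
$$
\big(V_2(z_3)-V_2(z_2)\big)\big(V_1(z_2)-V_1(z_1)\big)\le\big(V_2(z_2)-V_2(z_1)\big)\big(V_1(z_3)-V_1(z_2)\big). \tag{4.4}
$$
By (3.6), this inequality persists for $\varepsilon=0$. If a distribution function $\tilde F$ satisfies $F(\cdot-\eta)-\eta\le\tilde F\le F(\cdot+\eta)+\eta$, then the same inequalities hold between the value functions. By continuity in $t$, (4.4) also persists as the smoothing vanishes.

If the state is safe for individual 2, there is nothing to prove. Otherwise, it is safe for neither, because $T_2\le T_1$. Then (4.4) shows that $V_{2,z}/V_{1,z}$ is non-increasing in $z$, and (3.9) gives $u_2^*\le u_1^*$ for $z<n$. Taking lower limits covers $z=n$. $\square$

No weaker order will do.

**Theorem 4.6.** *Suppose that $F_1$ and $F_2$ have continuous positive densities on $(t_0,\infty)$. If $\pi_2^*\le\pi_1^*$ at all states with $t>t_0$, then $f_2/f_1$ is non-increasing on $(t_0,\infty)$.*

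*Proof.* See Appendix A. $\square$

## 5. Optimal investment when the lifetime is log-concave

In this section, we compare the individual with her older self. Section 5.1 establishes the critical age, and Section 5.2 bounds it.

### 5.1 The critical age

The problem at age $t+h$ under $F$ is the problem at age $t$ under $F(\cdot+h)$. Also, a continuous positive $f$ is log-concave exactly when $f(\cdot+h)/f$ is non-increasing for all $h>0$. Theorems 4.5 and 4.6, with Remark 2.1, give the following.

**Corollary 5.1.** *If $F$ is log-concave, then $\pi^*(t,w,m)$ is non-increasing in $t$. If $F$ has a continuous positive density $f$ on $(t_0,\infty)$, then $\pi^*(\cdot,w,m)$ is non-increasing there for all $\alpha m<w\le m<c/r$ if and only if $f$ is log-concave there.*

For log-concave $F$, define the *critical age* of the high-water mark $m$ by
$$
t^*(m)=\inf\{t:\pi^*(t,m,m)=0\},\qquad\inf\emptyset=\infty.
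$$
By Theorem 4.5, a log-concave lifetime that is shorter in the likelihood ratio order has a critical age that is no later.

**Theorem 5.2.** *Suppose that $F$ is log-concave and $0<m<c/r$.*

*(i) If $t<t^*(m)$, then $\pi^*(t,m,m)>0$, and $\phi(t,w,m)<\Phi(t,w,m)$ for all $w\in(\alpha m,m]$. Every optimal strategy started from $(t,m,m)$ has $M_s>m$ for all $s>t$, almost surely.*

*(ii) If $t^*(m)\le t<T$, then $\phi(t,w,m)=\Phi(t,w,m)$ for all $w\in(\alpha m,m]$, and a capped strategy is optimal.*

*(iii) The function $t^*$ is lower semicontinuous. From every state, there is an optimal strategy under which $M$ is constant after the age $\rho^*=\inf\{s\ge t:s\ge t^*(M_s)\}$.*

*Proof.* (i) Choose $t'\in(t,t^*(m))$ and $z'\in(\ell(n),z)$. Because $u^*(t',n,n)>0$, no state with maximum $n$ and age at most $t'$ is safe. Moreover, $u^*(t',\cdot,n)\ge\kappa$ on $[z',n]$ for some $\kappa>0$.

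By Corollary 5.1 and Theorem 3.5, every optimal control satisfies $\kappa\le u_s\le\bar u$ almost everywhere, for as long as $s\le t'$, $Z_s\ge z'$, and $N_s=n$. During that time, $Z$ is a Brownian motion with bounded drift, run on a clock whose rate is bounded above and away from zero. It therefore exceeds $n$ with positive probability. If $z=n$, it does so immediately, almost surely.

Thus, no capped strategy is optimal. Since $\Phi$ is attained, $\phi<\Phi$.

(ii) First suppose that $t>t^*(m)$ and $z<n$. If $(t,m,m)$ is safe, follow an optimal strategy until wealth reaches $m$, and use $u=0$ from then on. This strategy is capped and optimal.

Otherwise, fix $\eta>0$ and $K>t$. Because $u^*(t,n,n)=0$, there is an interval $[z_1,z_2]\subset(z,n)$ on which $u^*(t,\cdot,n)\le\eta$. By Corollary 5.1, the same bound holds at all later ages.

Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $1$ below $z_1$ and to $0$ above $z_2$. Use the bounded, locally Lipschitz feedback $u_s=\vartheta(Z_s)\,u^*(s,Z_s,n)$ until the state leaves $\mathbf D$ or age $K$ is reached. Use $u=0$ afterward. Then $Z$ never exceeds $z_2$, so the strategy is capped.

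By (3.10), value is lost only on $[z_1,z_2]$, at a rate of at most $L\le\theta\eta V_z/2\le C\eta$. By Lemma 3.3(ii), $C$ does not depend on $\eta$ or on age. When the feedback stops, there are three cases:

- On the floor, the limiting value is at most $F(\tau)$, by upper semicontinuity.
- At a safe state, $F(\tau)=1$.
- At age $K$, $F(\tau)\ge F(K)$.

Therefore,
$$
\bar V(t,z,n)\ge V(t,z,n)-C\eta(K-t)-(1-F(K)).
$$
Let $\eta\downarrow0$ and then $K\to\infty$ to obtain $\bar V=V$.

Above the floor, $V$ is continuous, $\bar V$ is upper semicontinuous, and $\bar V\le V$. Thus, $\{\bar V=V\}$ is relatively closed, which covers $t=t^*(m)$ and $z=n$. Proposition 3.2 supplies an optimal capped strategy.

(iii) By the preceding arguments, $\{(t,m):t\ge t^*(m)\}$ is the closed set on which $\bar V(t,n,n)=V(t,n,n)$. Hence $t^*$ is lower semicontinuous, and $\rho^*\ge t^*(M_{\rho^*})$ when $\rho^*<\infty$.

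Follow a bounded optimal control until $\rho^*\wedge\tau$. On $\{\rho^*<\tau\}$, continue with a measurably selected optimal capped strategy, and after $\tau$ use $u=0$. By (ii) and (3.4), the result is optimal. $\square$

**Remark 5.3.** For an exponential lifetime on $[0,\infty)$, the rule $\pi^*$ does not depend on $t\ge0$. Hence either $t^*(m)\le0$ or $t^*(m)=\infty$. Under the assumption of Angoshtari et al. (2016a), these are their cases $m\le m^*$ and $m>m^*$. We do not claim that $t^*$ is monotone in general, or that the optimal wealth process is unique in law. $\square$

### 5.2 Bounds on the critical age

For $k>1$ and any control, (3.1) shows that the drift of $e^{-kZ}$ is
$$
k\Big(r-\theta u+\frac{k-1}{2}u^2\Big)e^{-kZ}\ge k\Big(r-\frac{\delta}{k-1}\Big)e^{-kZ}. \tag{5.1}
$$
The same lower bound holds under $\mathbf Q$, for which the term $\theta u$ is absent. Define
$$
H(m)=\frac{2}{r+2\delta}\Big[\Big(1-\frac{rm}{c}\Big)^{-1-2\delta/r}-1\Big].
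$$
Note that $H(m)\sim2m/c$ as $m\downarrow0$. The next lemma does not involve $F$.

**Lemma 5.4.** *Let $m\le m'<c/r$.*

*(i) For any strategy, under either $\mathbf P$ or $\mathbf Q$, wealth stays in $[0,m']$ for a time $s$ with probability at most $2^{1-s/(2H(m'))}$.*

*(ii) For any strategy and any finite horizon, the $\mathbf Q$-probability that wealth reaches $m'$ before drawdown is at most $(m/m')^{1/(1-\alpha)}$.*

*(iii) If $w=m$ and $u\equiv\bar u$, then $\mathbf P(\tau=\infty)\ge(rm/c)^{1/(1-\alpha)}$.*

*Proof.* By (5.1) with $k=1+2\delta/r$, the expected exit time from $[0,m']$ is at most $H(m')$, from any starting point. Thus, wealth remains there through each period of length $2H(m')$ with conditional probability at most $1/2$. This proves (i).

For the rest, we use the transformation of Cvitanić and Karatzas (1995). The process $R=(W-\alpha M)M^{\alpha/(1-\alpha)}$ satisfies $dR=M^{\alpha/(1-\alpha)}dW$. It vanishes at drawdown and equals $(1-\alpha)M^{1/(1-\alpha)}$ when $W=M$. Until drawdown, and while $W<c/r$, it is a bounded $\mathbf Q$-supermartingale. Under $u\equiv\bar u$, wealth stays below $c/r$ and has drift $c-rW>0$, so $R$ is a bounded $\mathbf P$-submartingale. Optional stopping gives (ii) and (iii). $\square$

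For $\lambda>0$, let
$$
\gamma=\frac1{2r}\Big[(r+\lambda+\delta)+\sqrt{(r+\lambda+\delta)^2-4r\lambda}\Big]>\max(1,\lambda/r),
$$
which is the ruin exponent of Young (2004).

**Proposition 5.5.** *Suppose that $F$ is log-concave and $t<T$.*

*(i) We have $t<t^*(m)$ if*
$$
\mathbf E\big[2^{1-(\tau_d-t)/(2H(m))}\mid\tau_d>t\big]<(rm/c)^{1/(1-\alpha)}.
$$

*(ii) We have $t\ge t^*(m)$ if $F$ has a density $f$, the function $e^{\lambda s}f(s)$ is non-increasing for $s>t$, and some $m_1\in(m,c/r)$ satisfies*
$$
r\gamma\,\ln\frac{c-r\alpha m_1}{c-rm_1}\le\lambda\,\ln\frac{c-r\alpha m}{c-rm_1}. \tag{5.2}
$$

*Proof.* (i) By Lemma 5.4, the left side is at least $1-\Phi(t,m,m)$, and the right side is at most $1-\phi(t,m,m)$. Apply Theorem 5.2(ii).

(ii) The remaining lifetime is shorter, in the likelihood ratio order, than an exponential one with rate $\lambda$. By Theorems 4.5 and 5.2, it is enough to prove that $\Phi(t,m,m)\le\phi(t,m,m)$ for that exponential lifetime. In that case, the objective is $\mathbf Ee^{-\lambda(\tau-t)}$.

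Let $n_1$ correspond to $m_1$, and let $d(y)=y-\ell(y)$, which is increasing and convex. Take a bounded optimal control. Let $\rho\le\tau$ be the first time that $N-Z=d(n)$ or $N=n_1$. We claim that, on $\{\rho<\infty\}$,
$$
\gamma\big(Z_\rho-\ell(N_\rho)\big)\le\frac\lambda r\big(Z_\rho-\ell(n)\big). \tag{5.3}
$$
If $N_\rho=n_1$, this is (5.2). Otherwise, it reads $\gamma(d(y)-d(n))\le\lambda(y-n)/r$ at $y=N_\rho$. That inequality holds at $y=n$. It holds at $y=n_1$ by (5.2) and $\gamma>\lambda/r$, and it holds in between by convexity.

By (5.1), $e^{-\lambda s-\gamma Z_s}$ is a submartingale. With the convention that the integrands vanish on $\{\rho=\infty\}$, it follows that
$$
\phi(t,m,m)\ge\mathbf Ee^{-\lambda(\rho-t)-\gamma(Z_\rho-\ell(N_\rho))}\ge\mathbf Ee^{-\lambda(\rho-t+(Z_\rho-\ell(n))/r)}. \tag{5.4}
$$

We now build a capped strategy by turning each increase of the maximum into waiting time. Run $Z'=Z-(N-n)$ on the clock $s'=s+(N_s-n)/r$ until $\rho$, and use $u=0$ afterward. With $\kappa=ds/ds'\in[0,1]$, this process has the form required in Lemma 3.1, with $\xi=\kappa u$ and $\nu^2=\kappa u^2$. It never exceeds $n$, and it reaches $\ell(n)$ at age $\rho+(Z_\rho-\ell(n))/r$. By Lemma 3.1, the right side of (5.4) is at least $\Phi(t,m,m)$. $\square$

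**Corollary 5.6.** *(i) Under the Gompertz law with hazard rate $be^{b(t-t_0)}$, $b>0$, we have $-\infty<t^*(m)<\infty$ for every $m\in(0,c/r)$.*

*(ii) For a fixed deadline $\tau_d\equiv T$,*
$$
\frac1r\ln\frac{c-r\alpha m}{c-rm}\le T-t^*(m)\le2H(m)\Big(1+\frac1{1-\alpha}\log_2\frac c{rm}\Big).
$$
*In particular, at any given $t<T$, capping is strictly suboptimal for all sufficiently small $m$.*

*Proof.* (i) Proposition 5.5(i) applies as $t\to-\infty$. For any fixed $m_1\in(m,c/r)$, (5.2) holds for large $\lambda$, because $r\gamma/\lambda\to1$. Since $-f'(t)/f(t)=be^{b(t-t_0)}-b$ increases to infinity, Proposition 5.5(ii) applies for large $t$.

(ii) The lower bound holds because $\pi^*=0$ at safe states. The upper bound is Proposition 5.5(i), and it tends to $0$ as $m\downarrow0$. $\square$

## 6. Summary and Conclusions

We minimized the probability of lifetime drawdown under constant consumption and an arbitrary lifetime distribution. For maximum wealth below the safe level, we learned the following.

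- An optimal strategy exists in the weak sense and is of feedback form.
- A shorter lifetime, in the likelihood ratio order, never calls for more risky investment. Among continuous positive densities, this order is necessary as well as sufficient.
- With a log-concave lifetime, risky investment at given wealth and maximum wealth is non-increasing in age. It is optimal to let the maximum grow until its critical age, and to cap it permanently from then on.
- Under Gompertz mortality, every high-water mark has a finite critical age. With a fixed deadline and a given time remaining, sufficiently small high-water marks should not be capped.

One idea explains these results. The individual maximizes $\mathbf EF(\tau_\alpha)$, so $-f'/f$ is her absolute risk aversion toward the time of drawdown. Log-concavity says that this aversion grows with age. Passing a high-water mark requires taking risk, and once she prefers not to take that risk, growing older does not change her mind.

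## Appendix A: Proof of Theorem 4.6

In this appendix, we write $V$ as a function of $(t,w,m)$. We first show that, for small $m$, optimal strategies rarely postpone drawdown for long.

**Lemma A.1.** *Suppose that $F$ has a continuous positive density $f$ on $(t_0,\infty)$, and let $\eta>0$. Then $\mathbf P(\tau>t+\eta)=O(m^3)$ as $m\downarrow0$. The bound is uniform over $t$ in compact subsets of $(t_0,\infty)$, over $w\in(\alpha m,m]$, and over optimal controls with values in $[0,\bar u]$.*

*Proof.* All estimates below are uniform in the stated sense. Let $\zeta=(\tau-t)\wedge1$. For $1\le k\le1/m$, apply Lemma 5.4 with $m'=mk^{1-\alpha/2}\le m^{\alpha/2}$ to obtain
$$
\mathbf Q(\zeta\ge km)\le(m/m')^{1/(1-\alpha)}+2^{1-km/(2H(m'))}\le Ck^{-(1-\alpha/2)/(1-\alpha)}.
$$
Thus, $\zeta/m$ is bounded in $L^q(\mathbf Q)$ for some $q>1$. Also, $\zeta$ and $M_{t+\zeta}$ tend to $0$ in $\mathbf Q$-probability. The density $d\mathbf P/d\mathbf Q$ at time $t+\zeta$ therefore tends to $1$ in every $L^p(\mathbf Q)$, $p<\infty$. Hölder's inequality gives
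$$
\mathbf EF(\tau)-F(t)=f(t)\,\mathbf E^{\mathbf Q}\zeta+o(m)
$$
and
$$
w-\mathbf E^{\mathbf Q}W_{t+\zeta}=\mathbf E^{\mathbf Q}\int_t^{t+\zeta}(c-rW_s)\,ds=c\,\mathbf E^{\mathbf Q}\zeta+o(m).
$$
Because $W_{t+\zeta}\ge\alpha M_{t+\zeta}$, it follows that
$$
\mathbf EF(\tau)-F(t)\le\frac{f(t)}c\Big[w-\alpha m-\alpha m\,\mathbf Q(M_{t+\zeta}\ge2m)\Big]+o(m).
$$
Riskless investment achieves $f(t)(w-\alpha m)/c+o(m)$. By optimality, $\mathbf Q(M_{t+\zeta}\ge2m)\to0$. Hence the $\mathbf P$-probability that the maximum doubles before drawdown tends to $0$.

In particular, this probability is at most $2^{-6}$ for all sufficiently small maxima. Continuations of an optimal strategy are optimal, so we may apply this bound at each successive doubling. Wealth therefore reaches $\sqrt m$ before $\tau\wedge(t+\eta)$ with probability at most $2^6m^3$. By Lemma 5.4(i), it stays in $[0,\sqrt m]$ for a time $\eta$ with probability $O(m^3)$. $\square$

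We now prove the theorem. Let $\chi=F_2\circ F_1^{-1}$ on $(F_1(t_0),1]$. We must show that $\chi$ is concave.

For fixed $m$, define $U$ by $V_2=U(t,V_1)$. By (3.9), the hypothesis $\pi_2^*\le\pi_1^*$ says that $U_{pp}\le0$. The calculation behind (4.3) remains valid, so $U_t\ge0$. Following a line of constant $p$ forward to the bottom, where $U=\chi$, gives
$$
V_2\le\chi(V_1). \tag{A.1}
$$

Suppose that $\chi$ is not concave. Then it lies strictly below one of its chords at some point, so a strictly convex parabola touches it locally from below at some $p_0=F_1(s_0)$, with $s_0>t_0$. Thus, there are $\beta\in\mathbf R$ and $\kappa,\eta,C_0>0$, with $s_0-\eta>t_0$, such that for all $p\in[F_1(s_0-\eta),1]$,
$$
\chi(p)\ge\chi(p_0)+\beta(p-p_0)+\kappa(p-p_0)^2-C_0\mathbf 1_{\{p>F_1(s_0+2\eta)\}}. \tag{A.2}
$$

Take $m$ so small that $h=(1-\alpha)m/(2c)<\eta$, and let $t=s_0-h$. Riskless investment gives $V_1(s,m,m)\ge F_1(s_0+h)$ for $s\ge t$. Because $F_1(t)<p_0$, there is a $w\in(\alpha m,m)$ with $V_1(t,w,m)=p_0$.

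From this state, use a control with values in $[0,\bar u]$ that is optimal for individual 1. Then $F_1(\tau)$ has mean $p_0$. Its variance $\Sigma$ is positive, because, by Theorem 3.5, the martingale $V_1(s,W_s,M_s)$ initially has positive volatility.

Let $\rho$ be the earlier of $s_0+\eta$ and the first time that wealth reaches $m$. On $\{\rho<\tau\}$, the conditional mean of $F_1(\tau)$ at $\rho$ is at least $F_1(s_0+h)\ge p_0+c_1m$, with $c_1>0$ independent of $m$. Hence
$$
\Sigma\ge c_1^2m^2\,\mathbf P(\rho<\tau).
$$
By Lemma A.1, applied at $\rho$,
$$
\mathbf P(\tau>s_0+2\eta)\le Cm^3\,\mathbf P(\rho<\tau)\le C'm\,\Sigma.
$$
Individual 2 may use the same strategy. By (A.2), for small $m$,
$$
V_2(t,w,m)\ge\mathbf E\,\chi\big(F_1(\tau)\big)\ge\chi(p_0)+(\kappa-C_0C'm)\,\Sigma>\chi(p_0).
$$
This contradicts (A.1). Thus, $\chi$ is concave, and $f_2/f_1$ is non-increasing. $\square$
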